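# The Price of a Density-Ratio Bound in Diffusion Noise Selection: Sharp High-Dimensional Limits with $m$ Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear noise ranking (LNR) uses one reward gradient to choose among $K$ Gaussian noises, and its output has density ratio at most $K$ to the base transition. We ask how much any rule can gain in one denoising step if it keeps this bound and evaluates the score and its gradient at most $m$ times. We fix $m$ and let first the dimension $d$ and then $K$ grow. Consider quadratic scores whose linear and quadratic parts have known variances $\alpha^2$ and $\beta^2$, with Hessian norm at most $3\beta/\sqrt d$. We prove that the minimax gain is $(1+o(1))\sqrt{2v_m\log K}$, where

$$
v_m=\begin{cases}\alpha^2+\left(1-\frac1m\right)\beta^2, & m\alpha^2\ge 2\beta^2,\\[4pt] \dfrac{m}{m+1}\,\dfrac{(\alpha^2+2\beta^2)^2}{4\beta^2}, & m\alpha^2<2\beta^2.\end{cases}\tag{1}
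$$

Exact best-of-$K$ selection has $\alpha^2+\beta^2$ in place of $v_m$. The impossibility result covers all adaptive randomized rules, and a staged form of LNR matches it. In this limit, LNR itself is optimal among one-gradient rules exactly when $\alpha^2\ge2\beta^2$. The loss comes from the density-ratio bound: under a KL budget of $\log K$, one gradient recovers the full gain. For general $C^2$ scores with known variance and Hessian norm $O(d^{-1/2})$, the optimal worst-case relative loss in the same limit has order $1/m$.

## 1 Introduction

Selecting one of $K$ Gaussian noises can raise the probability of any event by at most a factor $K$, however inaccurate the reward model is. Scoring every candidate, as in SVDD (Li et al., 2025), costs $K$ network evaluations. LNR (Anonymous, 2027) keeps the guarantee with a single gradient, by ranking the candidates along it. Its authors compute the score lost to curvature and spend further gradients on a corrected direction. One term of their regret formula, the curvature orthogonal to the gradient, is unaffected by that correction. We ask whether another use of the same gradients can remove this term while preserving the guarantee.

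We answer this for one step, in high dimension and for large $K$. On quadratic scores, a bounded number of evaluations cannot improve on LNR to leading order if the candidates are drawn independently of the score. It does help to build the noise in stages and take each gradient at the partial sum. When $m\alpha^2\ge2\beta^2$, this recovers all but a fraction $1/m$ of the curvature variance.

Our main result is that nothing does better. A competing rule may query anywhere, use function values, and output a point that was never a candidate. If it keeps the density-ratio bound, its worst-case gain is limited by (1).

We first define the staged rule and prove the matching bounds for quadratics. We then compare with fixed pools and with a KL budget. Finally, a second construction attains the optimal order $1/m$ for non-quadratic scores with the same Hessian scaling. All results concern the local score of one step, and we report no experiments.

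## 2 Related work

**Noise selection.** The closest work is Anonymous (2027), which introduces LNR and derives the law of its selected noise. That paper finds the regret of LNR, and of perturbed directions, as the noise scale tends to zero with $d$ and $K$ fixed. It gives no bound over all rules. Beirami et al. (2025), Huang et al. (2025), and Block and Polyanskiy (2023) analyze selection among base samples without gradient access.

**Sampling reward tilts.** Madhow et al. (2026) give total-variation guarantees for rejection sampling of tilted diffusion transitions. Chen et al. (2026) sample Gaussian tilts using gradients along Gaussian rotations. Vence-Nogueira (2026) shows that sampling an $L$-Lipschitz tilt from function values takes $\Theta(Le^{L^2/8})$ expected queries in the worst case, and also uses rotations and auxiliary Gaussian points. These works prescribe a target law. We prescribe a budget and a density-ratio bound, and maximize reward. We know of no earlier sharp bound for this problem.

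**Techniques.** Building a point from adapted increments comes from spin-glass optimization (Subag, 2021; El Alaoui et al., 2021). Our impossibility proof uses Gaussian conditioning and planted alternatives, as in matrix–vector query lower bounds (Simchowitz et al., 2018). Its change of measure is the one underlying max-information (Dwork et al., 2015). Trace estimation also appears, in a different role, in the Gaussian sampling lower bounds of Chewi et al. (2023). Section 5 combines the Maurey–Pisier rotation (Pisier, 1986) with the shears and energy accounting of Hamiltonian Monte Carlo (Neal, 2011).

## 3 Method

### 3.1 Preliminary: rules and certificates

Fix a reverse step $x_{t-1}=\mu+\sigma\epsilon$ with local score $F$, and put $f(x)=F(\mu+\sigma x)$. Let $\gamma=\mathcal N(0,I_d)$, and write $\gamma(f)$ for the mean of $f$ under $\gamma$.

An *$m$-evaluation rule* is a measurable randomized procedure. On every run it chooses at most $m$ points adaptively, receives $(f(x),\nabla f(x))$ at each, and outputs $\epsilon\in\mathbb R^d$. Its *gain* is
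$$G(f)=\mathbb E f(\epsilon)-\gamma(f).$$
The rule is *$K$-certified* on a class of scores if, for every score in the class,
$$\Pr(\epsilon\in A)\le K\gamma(A)\quad\text{for all Borel }A.\tag{2}$$

Let $s,b>0$. A sequence $f_d\in C^2(\mathbb R^d)$ is *$(s,b)$-smooth* if
$$\sup_x\|\nabla^2f_d(x)\|_{\rm op}\le b/\sqrt d,\qquad \operatorname{Var}_\gamma f_d\to s^2 .$$
At this scale, curvature spread over all directions can contribute a constant share of the variance. Such a sequence has $\|\nabla f_d(0)\|=O(1)$. Indeed, $\|\nabla f_d(0)-\gamma(\nabla f_d)\|\le b$, and $\|\gamma(\nabla f_d)\|^2=\|\gamma(xf_d)\|^2\le\operatorname{Var}_\gamma f_d$.

For $\alpha\ge0$ and $\beta>0$, let $\mathcal Q_d=\mathcal Q_d(\alpha,\beta)$ be the quadratics $f(x)=f_0+\langle g,x\rangle+\frac12x^\top Hx$, with $H$ symmetric, such that
$$\big|\|g\|-\alpha\big|\le d^{-1/4},\qquad \big|\|H\|_F-\sqrt2\beta\big|\le d^{-1/4},\qquad \|H\|_{\rm op}\le 3\beta/\sqrt d.\tag{3}$$
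Sequences from $\mathcal Q_d$ are $(\sqrt{\alpha^2+\beta^2},3\beta)$-smooth. Rules may know $\alpha$ and $\beta$. They are not given $f_0$ or $\operatorname{tr}H$.

### 3.2 Preliminary: exact selection and LNR

Let $c_K\sim\sqrt{2\log K}$ be the expected maximum of $K$ independent standard normals. Exact selection returns the highest-scoring of $K$ independent draws from $\gamma$.

For $C^2$ functions with finite fourth moment, Chatterjee (2009, Theorem 2.2) bounds the total-variation distance between the law of $f$ under $\gamma$ and the normal law with the same mean and variance by
$$2\sqrt5\,\gamma(\|\nabla f\|^4)^{1/4}\,\gamma(\|\nabla^2f\|_{\rm op}^4)^{1/4}\big/\operatorname{Var}_\gamma f.$$
On an $(s,b)$-smooth sequence this tends to zero. The variances are bounded, so the gain of exact selection tends to $c_Ks$.

LNR returns the draw with the largest inner product with $\nabla f(0)$. Its gain on $\mathcal Q_d$ tends to $c_K\alpha$ (Proposition A.1). Both rules are $K$-certified.

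### 3.3 Staged noise ranking

**Algorithm 1. Staged ranking at one guided step.**

*Require:* stage variance $\delta\in(0,1/m]$ and a unit vector $\omega\in\mathbb R^m$. Put $t_j=1-(m+1-j)\delta$.

1. Draw $K$ independent vectors from $\mathcal N(0,I_m)$. Keep the vector $z$ with the largest $\langle\omega,z\rangle$.
2. Draw $\xi_0,\dots,\xi_m\sim\gamma$ independently, and set $X_1=\sqrt{t_1}\,\xi_0$.
3. For $j=1,\dots,m$, let $w_j=\nabla f(X_j)/\|\nabla f(X_j)\|$, or a fixed unit vector if the gradient vanishes. Set
$$X_{j+1}=X_j+\sqrt\delta\,\big(z_jw_j+(I-w_jw_j^\top)\xi_j\big).$$
4. Return $\epsilon=X_{m+1}$.

For $m=\delta=1$, the output has the law of LNR.

**Proposition 3.1 (Certificate).** *Algorithm 1 is $K$-certified on all differentiable scores.*

*Proof.* If $K=1$, each increment is $\mathcal N(0,\delta I_d)$ conditionally on the past. Hence $X_j\sim\mathcal N(0,t_jI_d)$ and $\epsilon\sim\gamma$. For general $K$, the law of $(z,\xi_0,\dots,\xi_m)$ has density $K\Phi(\langle\omega,z\rangle)^{K-1}\le K$ relative to the case $K=1$, where $\Phi$ is the standard normal distribution function. ∎

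The algorithm is still a selection rule. If each of the $K$ vectors in line 1 had its own $\xi$'s, the remaining lines would turn them into $K$ independent draws from $\gamma$. Only the winner needs to be built.

For the class $\mathcal Q_d(\alpha,\beta)$ we use
$$r=\frac{\alpha^2}{2\beta^2},\qquad \delta=\min\Big\{\frac1m,\frac{1+r}{m+1}\Big\},\qquad \omega_j=\sqrt{\frac{\delta(\alpha^2+2\beta^2t_j)}{v_m}}.\tag{4}$$
This $\omega$ is a unit vector, since in both cases of (1)
$$\sum_{j=1}^m\delta(\alpha^2+2\beta^2t_j)=\beta^2\big[2m\delta(1+r)-m(m+1)\delta^2\big]=v_m.\tag{5}$$

## 4 Analysis of certified rules on quadratic scores

### 4.1 The price of the certificate

**Theorem 4.1 (Optimal gain).** *Fix $\alpha\ge0$, $\beta>0$, and integers $m\ge1$, $K\ge2$.*

*(a) Algorithm 1 with the parameters (4) satisfies*
$$\liminf_{d\to\infty}\ \inf_{f\in\mathcal Q_d}G(f)\ \ge\ c_K\sqrt{v_m}.$$

*(b) Every sequence of $m$-evaluation rules that are $K$-certified on $\mathcal Q_d$ satisfies*
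$$\limsup_{d\to\infty}\ \inf_{f\in\mathcal Q_d}G(f)\ \le\ \sqrt{2\log K}\,\sqrt{v_m}.$$

The proofs are in Appendices A.1 and A.2, which also contain finite-dimensional bounds. Part (b) requires the certificate only on $\mathcal Q_d$, while the rule in part (a) has it for every differentiable score. At $K=2^{14}$, the pool size in the main image experiments of Anonymous (2027), the ratio of the two bounds is about $0.9$.

**Corollary 4.2 (When LNR is optimal).** *As $d\to\infty$ and then $K\to\infty$, the minimax gain of $K$-certified $m$-evaluation rules on $\mathcal Q_d$ is $(1+o(1))\sqrt{2v_m\log K}$. For $m=1$, LNR attains it if and only if $\alpha^2\ge2\beta^2$.*

*Proof.* Use $c_K\sim\sqrt{2\log K}$. The difference $v_1-\alpha^2$ is zero if $\alpha^2\ge2\beta^2$, and is $(\alpha^2-2\beta^2)^2/(8\beta^2)>0$ otherwise. ∎

In the notation of Anonymous (2027), $\alpha=\sigma a$ and $2\beta^2=\sigma^4B$, up to terms vanishing with $d$. Here $a=\|\nabla F(\mu)\|$, and $B$ is the squared Frobenius norm of the Hessian restricted to the complement of the gradient. The threshold is therefore $\sigma^2B=a^2$. With more curvature than this, it is better to draw part of the noise before taking the single gradient. The improvement factor is unbounded as $\alpha/\beta\to0$.

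For small $\beta/\alpha$, the optimal loss relative to exact selection is, to leading order,
$$c_K\Big(\sqrt{\alpha^2+\beta^2}-\sqrt{v_m}\Big)\approx\frac1m\cdot\frac{c_K\sigma^3B}{4a}.$$
The second factor is the $B$-term in their regret formula. So, in our limit, $m$ evaluations divide that term by $m$ and by no more. We do not claim this in their limit, where $\sigma\to0$ with $d$ and $K$ fixed.

The idea behind part (b) is that the certificate must also hold for nearby scores. For each possible output $y$, we perturb the score by a rank-one term favoring $y$ and a small isotropic concave term. A few evaluations see little of this perturbation, and (2) then limits how strongly the rule can favor $y$. The best size of the isotropic term is exactly the stage variance $\delta$ in (4).

### 4.2 Fixed pools and KL budgets

A *fixed-pool rule* outputs one of $K$ independent draws from $\gamma$ that are independent of the score. It may inspect them and query anywhere. This includes single-winner LNR with any corrected direction, and exact rescoring of a shortlist.

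**Proposition 4.3 (Fixed pools).** *For fixed $\alpha,\beta,m,K$, every sequence of $m$-evaluation fixed-pool rules satisfies*
$$\limsup_{d\to\infty}\ \inf_{f\in\mathcal Q_d}G(f)\le c_K\alpha+\beta\sqrt{2m}.$$

The proof is in Appendix A.3. The possible improvement over LNR stays bounded as $K$ grows.

**Proposition 4.4 (A KL budget).** *Let $s^2=\alpha^2+\beta^2$ and $\lambda=\sqrt{2\log K}/s$. Draw $x\sim\gamma$ and output $x+\lambda\nabla f(x/2)$. Uniformly on $\mathcal Q_d$, as $d\to\infty$, the KL divergence of the output from $\gamma$ tends to $\log K$ and the gain tends to $s\sqrt{2\log K}$.*

*Proof.* The output law is $\mathcal N(\lambda g,(I+\lambda H/2)^2)$. If $u_i$ are the eigenvalues of $\lambda H/2$, its divergence is
$$\tfrac12\lambda^2\|g\|^2+\sum_i\big[u_i+\tfrac12u_i^2-\log(1+u_i)\big]\to\tfrac12\lambda^2s^2.$$
Its gain is $\lambda\|g\|^2+\frac\lambda2\|H\|_F^2+\frac{\lambda^2}2g^\top Hg+\frac{\lambda^2}8\operatorname{tr}H^3\to\lambda s^2$. ∎

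**Table 1.** Worst-case squared gain on $\mathcal Q_d$ divided by $2\log K$, as $d\to\infty$ and then $K\to\infty$.

| Rule | Evaluations | Guarantee | Limit |
|---|---|---|---|
| LNR | $1$ | ratio $\le K$ | $\alpha^2$ |
| Best fixed-pool rule | $m$ | ratio $\le K$ | $\alpha^2$ |
| Best certified rule | $m$ | ratio $\le K$ | $v_m$ |
| Exact selection | $K$ | ratio $\le K$ | $\alpha^2+\beta^2$ |
| Proposition 4.4 | $1$ | KL $\to\log K$ | $\alpha^2+\beta^2$ |

## 5 Extending the result to broader reward models

Algorithm 1 relies on a property of quadratics: the gradient at a partial sum equals the mean gradient over its Gaussian completions. For general scores we instead use volume-preserving moves, whose effect on the density can be computed exactly.

Let $N=m-1\ge1$ and $\eta=\pi/(2N)$. By the mean value theorem, choose $\theta_j\in[(j-1)\eta,j\eta]$ with $\eta\cos\theta_j=\sin(j\eta)-\sin((j-1)\eta)$. For a state $\zeta=(x,y_1,\dots,y_N)\in\mathbb R^{md}$, define the rotated coordinates
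$$p_j(\theta)=x\sin\theta+y_j\cos\theta,\qquad q_j(\theta)=x\cos\theta-y_j\sin\theta .$$

**Algorithm 2. Shear guidance with an energy test.**

*Require:* strength $\lambda>0$ and $K\ge3$.

1. Evaluate $g=\nabla f(0)$, and put $h=f-\langle g,\cdot\rangle$.
2. Draw a standard Gaussian state $\zeta$. Add $\lambda g$ to its $x$-coordinate.
3. For $j=1,\dots,N$, add $\lambda\eta\nabla h(p_j(\theta_j))$ to $q_j(\theta_j)$ in the current state, holding $p_j(\theta_j)$ and the other $y_i$ fixed.
4. Call the final state $\zeta'=(x',\dots)$, and let $J=\frac12(\|\zeta'\|^2-\|\zeta\|^2)$.
5. Return $x'$ if $J\le\log(K-1)$. Otherwise return a fresh draw from $\gamma$.

**Proposition 5.1 (Certificate).** *Algorithm 2 makes $m$ evaluations and is $K$-certified on all differentiable scores.*

*Proof.* Each move is a translation, or a shear in orthogonal coordinates. Thus $\zeta\mapsto\zeta'$ is a bijection preserving Lebesgue measure. The Gaussian density at $\zeta$ is $e^J$ times that at $\zeta'$, so
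$$\Pr(\zeta'\in A,\ J\le u)\le e^u\Pr(\zeta\in A).\tag{6}$$
Accepted outputs contribute at most $(K-1)\gamma$, and fresh draws at most $\gamma$. ∎

**Theorem 5.2 (Optimal order for smooth scores).** *Fix $s,b>0$ and $m\ge2$.*

*(a) Suppose $20b^2/(m-1)<s^2$. With $\lambda$ depending only on $(s,b,m,K)$, Algorithm 2 satisfies, on every $(s,b)$-smooth sequence,*
$$\liminf_{K\to\infty}\liminf_{d\to\infty}\frac{G(f_d)}{\sqrt{2\log K}}\ge\sqrt{s^2-\frac{20\,b^2}{m-1}}.$$

*(b) Suppose $b\le3s$ and $K\ge2$. For any $m$-evaluation rules that are $K$-certified on the $C^2$ scores with Hessian norm at most $b/\sqrt d$, some $(s,b)$-smooth sequence satisfies*
$$\limsup_{d\to\infty}\frac{G(f_d)}{\sqrt{2\log K}}\le\sqrt{s^2-\frac{b^2}{9(m+1)}}.$$

The proof is in Appendix A.4. Under both hypotheses, the optimal worst-case fraction of the best-of-$K$ gain that is lost is $\Theta(b^2/(ms^2))$ in this limit.

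## 6 Conclusion

In high dimension and for large $K$, a density-ratio bound has an exact price on the quadratic class (3): the variance $\alpha^2+\beta^2-v_m$ cannot be exploited with $m$ evaluations. Staged ranking loses no more than this, and LNR is its optimal one-gradient form when $\alpha^2\ge2\beta^2$. For general smooth scores the price has order $1/m$. The sharp constant for that class, the exact optimum at fixed $K$, and the effect on whole trajectories remain open.

# Appendix

## A Proofs

We use two standard facts about standard Gaussian vectors (Boucheron et al., 2013). The Poincaré inequality states that $\operatorname{Var}u\le\mathbb E\|\nabla u\|^2$. An $\ell$-Lipschitz function $u$ satisfies $\Pr(|u-\mathbb Eu|>t)\le2e^{-t^2/(2\ell^2)}$. Throughout, $\Lambda=2\log(2eK)$.

### A.1 Proof of Theorem 4.1(a): the gain of staged ranking

**Proposition A.1.** *Let $f$ be any quadratic, with $\ell=\|H\|_{\rm op}$ and $\bar a_j=(\|g\|^2+t_j\|H\|_F^2)^{1/2}$. For any $\delta$ and $\omega$, Algorithm 1 satisfies*
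$$\Big|G(f)-c_K\sqrt\delta\sum_{j=1}^m\omega_j\bar a_j\Big|\le3\ell(m+\Lambda).$$

*Proof. Step 1: an exact identity.* Put $a_j=\|\nabla f(X_j)\|$ and $e_j=z_jw_j+(I-w_jw_j^\top)\xi_j$. Then
$$f(X_{j+1})-f(X_j)=\sqrt\delta\,a_jz_j+\tfrac\delta2e_j^\top He_j .$$
Averaging $e_j^\top He_j$ over $\xi_j$ gives $\operatorname{tr}H+(z_j^2-1)w_j^\top Hw_j$. Also $\mathbb Ef(X_1)=f_0+\frac{t_1}2\operatorname{tr}H$ and $t_1+m\delta=1$. Therefore
$$G(f)=\sqrt\delta\sum_j\mathbb E[a_jz_j]+\frac\delta2\sum_j\mathbb E\big[(z_j^2-1)w_j^\top Hw_j\big].\tag{7}$$

*Step 2: moments.* By the proof of Proposition 3.1, every event is at most $K$ times as likely as in the case $K=1$. If a variable has tail bound $2e^{-t^2/(2\ell^2)}$ in that case, its second moment is therefore at most
$$\int_0^\infty\min\{1,2Ke^{-u/(2\ell^2)}\}\,du=\ell^2\Lambda .$$
When $K=1$, $a_j$ is an $\ell$-Lipschitz function of a standard Gaussian and has second moment $\bar a_j^2$. By Poincaré, its mean is within $\ell$ of $\bar a_j$. Hence, for general $K$,
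$$\|a_j-\bar a_j\|_{L^2}\le\ell(1+\sqrt\Lambda)\le2\ell\sqrt\Lambda.$$
The same tail argument gives $\mathbb Ez_j^2\le\Lambda$ and $\mathbb E\langle\omega,z\rangle^2\le\Lambda$. The component of $z$ orthogonal to $\omega$ is standard Gaussian. Thus $\mathbb Ez=c_K\omega$ and $\mathbb E\|z\|^2\le m+\Lambda$.

*Step 3: collect the terms.* Since $m\delta\le1$, Cauchy–Schwarz shows that replacing each $a_j$ by $\bar a_j$ in (7) costs at most $2\ell\sqrt{\Lambda(m+\Lambda)}$. The last term of (7) has absolute value at most $\ell(\Lambda+1)/2$. ∎

On $\mathcal Q_d$ we have $\ell\to0$ and $\bar a_j^2\to\alpha^2+2\beta^2t_j$ uniformly. Equations (4) and (5) now give Theorem 4.1(a). Taking $m=\delta=\omega=1$ gives the limit $c_K\alpha$ for LNR.

### A.2 Proof of Theorem 4.1(b): the bound for all rules

#### A.2.1 Setting and notation

Give the symmetric matrices indexed by $\{0,\dots,d\}$ the Frobenius inner product. Let $W$ be a standard Gaussian vector in this space, independent of the rule's seed. Its diagonal entries have variance $1$ and its other entries have variance $1/2$. With $r$ as in (4), put
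$$\tilde x=(\sqrt r,\ x/\sqrt d),\qquad f_W(x)=\beta\,\tilde x^\top W\tilde x .$$
Let $W^\circ$ be the block indexed by $\{1,\dots,d\}$. The coefficients of $f_W$ are
$$g=2\beta\sqrt{r/d}\,(W_{0i})_{i=1}^d,\qquad H=2\beta W^\circ/d.\tag{8}$$
We use the Wigner norm limit $\|W^\circ\|_{\rm op}/\sqrt d\to\sqrt2$ in probability (Anderson et al., 2010). Together with chi-square concentration, it gives
$$\|g\|=\alpha+O_P(d^{-1/2}),\quad \|H\|_F=\sqrt2\beta+O_P(d^{-1}),\quad \sqrt d\,\|H\|_{\rm op}=2\sqrt2\beta+o_P(1).\tag{9}$$
Since $2\sqrt2<3$, we have $\Pr(f_W\in\mathcal Q_d)\to1$.

The answer to a query $x$ is determined by $W\tilde x$. Let $\mathcal T$ be the sigma-field generated by the seed and the vectors $W\tilde x_j$ at the queried points. The output $\epsilon$ is $\mathcal T$-measurable. Let $\Pi$ project onto the orthogonal complement of the $\tilde x_j$, and define
$$\mathcal PA=A-\Pi A\Pi .$$
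This is an orthogonal projection on symmetric matrices. Writing $A$ in blocks shows that
$$\|\mathcal PA\|_F^2\le2\|A(I-\Pi)\|_F^2.\tag{10}$$

Finally, take $\delta$ from (4), and define
$$\delta_0=1+r-m\delta,\qquad D=\operatorname{diag}(\delta_0,\delta,\dots,\delta),\qquad \Delta_y=\tilde y\tilde y^\top-D.$$
Since $(m+1)\delta\le1+r$, we have $\delta_0\ge\delta$.

#### A.2.2 Preparatory lemmas

**Lemma A.2 (Conditioning).** *The matrix $\mathcal PW$ is $\mathcal T$-measurable. Given $\mathcal T$, the matrix $\Pi W\Pi$ is standard Gaussian in the space $\{A:A=\Pi A\Pi\}$. Consequently, if $A$ is square integrable and depends only on the seed, then*
$$\mathbb E\langle A,\mathcal PW\rangle=0,\qquad \mathbb E\langle A,\mathcal PW\rangle^2=\mathbb E\|\mathcal PA\|_F^2.\tag{11}$$

*Proof.* Induct on the number of queries. Given the past, the next query $x$ is fixed. Observing $W\tilde x$ amounts to observing the linear function $(\Pi W\Pi)\tilde x$ of a standard Gaussian. Its kernel is $\{A:A=\Pi'A\Pi'\}$, where $\Pi'$ is the updated projector. The component orthogonal to the kernel is revealed, and the component in the kernel remains standard Gaussian.

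It follows that $\langle A,W\rangle$ has conditional mean $\langle A,\mathcal PW\rangle$ and conditional variance $\|\Pi A\Pi\|_F^2$. The laws of total expectation and variance give (11). ∎

**Lemma A.3 (The visible part of the perturbation).** *For any $m$ or fewer queries and any $y\in\mathbb R^d$, with $n=\|y\|^2/d$,*
$$\|\mathcal P\Delta_y\|_F^2\le\frac{v_m}{\beta^2}+2(1+r-\delta)(n-1)+(n-1)^2 .$$

*Proof.* The space $\operatorname{range}(\Pi)\cap\tilde y^\perp$ has dimension at least $d-m$. Every unit vector $u$ in it satisfies $u^\top\Delta_yu=-u^\top Du\le-\delta$. Summing squared diagonal entries over an orthonormal basis gives
$$\|\Pi\Delta_y\Pi\|_F^2\ge(d-m)\delta^2.$$
On the other hand,
$$\|\Delta_y\|_F^2=(r+n)^2-2\delta_0r-2\delta n+\delta_0^2+d\delta^2 .$$
The terms $d\delta^2$ cancel on subtraction, leaving
$$\|\mathcal P\Delta_y\|_F^2\le U(n):=(r+n)^2-2\delta_0r-2\delta n+\delta_0^2+m\delta^2 .$$
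If $r\ge1/m$, then $\delta=1/m$ and $\delta_0=r$, so $U(1)=2r+1-1/m$. Otherwise $\delta_0=\delta=(1+r)/(m+1)$, so $U(1)=\frac m{m+1}(1+r)^2$. In both cases $U(1)=v_m/\beta^2$. Expanding $U$ around $1$ finishes the proof. ∎

**Lemma A.4 (Using the certificate).** *Suppose the rule is $K$-certified on $\{f_A:A\in\mathcal C\}$ for a Borel set $\mathcal C$. For $\lambda>0$, put*
$$T=\langle\Delta_\epsilon,\mathcal PW\rangle,\qquad Z=\exp\big(\lambda T-\tfrac{\lambda^2}2\|\mathcal P\Delta_\epsilon\|_F^2\big),\qquad W^+=W+\lambda\Pi\Delta_\epsilon\Pi .$$
*Then $\mathbb E[Z\,\mathbf 1\{W^+\in\mathcal C\}]\le K$.*

*Proof.* For fixed $y$, the variable $L_y=\exp(\lambda\langle\Delta_y,W\rangle-\frac{\lambda^2}2\|\Delta_y\|_F^2)$ has mean one. Apply (2) conditionally on $W$, and then Tonelli's theorem:
$$\mathbb E[L_\epsilon\mathbf 1\{W\in\mathcal C\}]\le K\int\mathbb EL_y\,\gamma(dy)=K .$$
Now condition on $\mathcal T$ instead. We have
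$$L_\epsilon=Z\exp\big(\lambda\langle\Pi\Delta_\epsilon\Pi,\Pi W\Pi\rangle-\tfrac{\lambda^2}2\|\Pi\Delta_\epsilon\Pi\|_F^2\big).$$
By Lemma A.2, $Z$ is $\mathcal T$-measurable, and the second factor is the likelihood ratio for shifting $\Pi W\Pi$ by $\lambda\Pi\Delta_\epsilon\Pi$. Hence
$$\mathbb E[L_\epsilon\mathbf 1\{W\in\mathcal C\}\mid\mathcal T]=Z\Pr(W^+\in\mathcal C\mid\mathcal T).$$
Take expectations. ∎

#### A.2.3 The gain bound

Let $Y=f_W(\epsilon)-\gamma(f_W)$, so that $\mathbb E[Y\mid W]=G(f_W)$ whenever $f_W$ is certified. Then
$$Y/\beta=T+R_1+R_2-R_3,\tag{12}$$
where
$$R_1=\langle\tilde\epsilon\tilde\epsilon^\top,\Pi W\Pi\rangle,\qquad R_2=\langle D,\mathcal PW\rangle,\qquad R_3=rW_{00}+\operatorname{tr}W^\circ/d .$$
We first treat the simpler case in which the certificate holds for all quadratics.

**Proposition A.5 (Finite dimension).** *If an $m$-evaluation rule is $K$-certified on all quadratics and $\Lambda\le d$, then, for an absolute constant $C$,*
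$$\mathbb E\,G(f_W)\le\sqrt{2\log K}\,\Big(v_m+C(\alpha^2+\beta^2)\sqrt{\Lambda/d}\Big)^{1/2}.$$

*Proof.* By (2), $\epsilon$ has moments of all orders. By Lemma A.2 each $R_i$ has mean zero, so $\mathbb EG(f_W)=\beta\,\mathbb ET$. Lemma A.4 gives $\mathbb EZ\le K$. Jensen's inequality and optimization over $\lambda$ give
$$\mathbb ET\le\big(2\log K\ \mathbb E\|\mathcal P\Delta_\epsilon\|_F^2\big)^{1/2}.$$
Under $\gamma$, the variable $n=\|\epsilon\|^2/d$ satisfies $|n-1|\le2\sqrt{u/d}+2u/d$ except with probability $2e^{-u}$ (Laurent and Massart, 2000). Under the rule, the exceptional probability is at most $2Ke^{-u}$. Integrating gives $\mathbb E(n-1)^2=O(\Lambda/d)$. Apply Lemma A.3. ∎

*Proof of Theorem 4.1(b).* Take $\mathcal C=\{A:f_A\in\mathcal Q_d\}$ and $\lambda=\beta\sqrt{2\log K/v_m}$.

*Step 1: a likely event.* Define
$$\mathcal E=\big\{|\|\epsilon\|^2/d-1|\le d^{-1/4}\big\},\qquad \mathcal A=\mathcal E\cap\{W\in\mathcal C\}\cap\{W^+\in\mathcal C\}.$$
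By (2) and Chebyshev's inequality, $\Pr(\mathcal E^c,\ W\in\mathcal C)\le2K/\sqrt d$. On $\mathcal E$ we have $\|W^+-W\|_{\rm op}=O(1)$. By (8), replacing $W$ with $W^+$ then changes $\|g\|$ and $\|H\|_F$ by $O(d^{-1/2})$, and changes $\|H\|_{\rm op}$ by $O(d^{-1})$. Comparing (9) with (3) gives $\Pr(\mathcal A)\to1$.

*Step 2: the main term.* Lemma A.4 gives $\mathbb E[Z\mid\mathcal A]\le K/\Pr(\mathcal A)$. On $\mathcal A$, Lemma A.3 gives $\|\mathcal P\Delta_\epsilon\|_F^2\le v_m/\beta^2+o(1)$ uniformly. By Jensen's inequality,
$$\beta\,\mathbb E[T\mid\mathcal A]\le\frac{\beta\log K}\lambda+\frac{\lambda v_m}{2\beta}+o(1)=\sqrt{2v_m\log K}+o(1).$$

*Step 3: the remainders.* The variables $R_1\mathbf 1_{\mathcal E}$, $R_2$ and $R_3$ have mean zero and bounded second moments:

- The event $\mathcal E$ belongs to $\mathcal T$, so $R_1\mathbf 1_{\mathcal E}$ is conditionally centered with variance at most $(r+2)^2$.
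- Equations (10) and (11) give $\mathbb ER_2=0$ and $\mathbb ER_2^2\le2m\delta_0^2$.
- $R_3$ is a centered Gaussian with variance $r^2+1/d$.

Since $\mathcal A\subset\mathcal E$ and $\Pr(\mathcal A^c)\to0$, Cauchy–Schwarz gives $\mathbb E[R_i\mathbf 1_{\mathcal A}]\to0$ for each $i$. By (12),
$$\mathbb E[Y\mathbf 1_{\mathcal A}]\le\sqrt{2v_m\log K}+o(1).$$

*Step 4: return to the class.* The certificate gives
$$\mathbb E[Y^2\mathbf 1\{W\in\mathcal C\}]\le K\sup_{f\in\mathcal Q_d}\operatorname{Var}_\gamma f=O(1).$$
Replacing $\mathcal A$ by $\{W\in\mathcal C\}$ in Step 3 therefore costs $o(1)$. Hence
$$\inf_{f\in\mathcal Q_d}G(f)\le\mathbb E[Y\mid W\in\mathcal C]\le\sqrt{2v_m\log K}+o(1).\qquad∎$$

### A.3 Proof of Proposition 4.3: fixed pools

Use the score $f_W$, and include both the pool $\epsilon^{(1)},\dots,\epsilon^{(K)}$ and row $0$ of $W$ in the seed. The answer at $x$ is then determined by $W^\circ x$. Lemma A.2 applies to $W^\circ$, with $\Pi$ and $\mathcal P$ now formed from the queries in $\mathbb R^d$.

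Put $u_k=\epsilon^{(k)}/\sqrt d$ and $M_k=\langle u_ku_k^\top,\mathcal PW^\circ\rangle$. The unrevealed part of $W^\circ$ is conditionally centered, so
$$\mathbb EG(f_W)\le\mathbb E\max_k\langle g,\epsilon^{(k)}\rangle+\beta\,\mathbb E\max_kM_k\le c_K\alpha+\beta\Big(\sum_k\mathbb EM_k^2\Big)^{1/2}.$$
Let $\Gamma$ be the $K\times K$ Gram matrix of the $u_k$. By (10) and (11),
$$\sum_k\mathbb EM_k^2\le2\,\mathbb E\sum_k\|u_k\|^2\|(I-\Pi)u_k\|^2\le2m\,\mathbb E\|\Gamma\|_{\rm op}^2\to2m,$$
because $\mathbb E\|\Gamma-I_K\|_F^2\to0$.

A fixed-pool rule is $K$-certified on every score. Thus $\mathbb EG(f_W)^2\le K\,\mathbb E\operatorname{Var}_\gamma f_W=O(1)$, and conditioning on $f_W\in\mathcal Q_d$ changes the mean gain by $o(1)$. ∎

### A.4 Proof of Theorem 5.2: smooth scores

#### A.4.1 Setting

Drop the index $d$ from $f_d$, and put $s_d^2=\operatorname{Var}_\gamma f$ and $\kappa=N\eta^2=\pi^2/(4N)$. Since $\nabla h(0)=0$,
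$$\operatorname{Var}_\gamma h\le\gamma(\|\nabla h\|^2)\le b^2,\qquad \|\nabla^2h\|_F^2\le b^2 .$$
Let $\psi_j(\theta)=h(p_j(\theta))$, so that $\psi_j'=\langle\nabla h(p_j),q_j\rangle$. Define the following function of the state:
$$S=\langle g,x\rangle+\eta\sum_{j=1}^N\psi_j'(\theta_j).$$
Unless another argument is shown, functions are evaluated at the initial Gaussian state $\zeta$. For each $\theta$, the vectors $p_j(\theta)$ and $q_j(\theta)$ are then independent standard Gaussians.

#### A.4.2 Preparatory lemmas

**Lemma A.6 (Moments).** *We have $\|\psi_j''(\theta)\|_{L^2}\le2b$, $\mathbb ES=0$, and*
$$\mathbb E[f(x)S]\ge s_d^2-\kappa b^2,\qquad \mathbb ES^2\le s_d^2+6\kappa b^2 .$$

*Proof.* Drop $j$ and $\theta$ from $p$ and $q$. Then
$$\psi''=\big[q^\top\nabla^2h(p)q-\operatorname{tr}\nabla^2h(p)\big]+\big[\operatorname{tr}\nabla^2h(p)-\langle\nabla h(p),p\rangle\big].$$
The first bracket is centered given $p$ and has second moment $2\gamma(\|\nabla^2h\|_F^2)$. The second has second moment $\gamma(\|\nabla^2h\|_F^2)+\gamma(\|\nabla h\|^2)$. On the Hermite component of degree $k$, this last identity reads $k^2=k(k-1)+k$. Thus $\|\psi''\|_{L^2}\le2b$, and
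$$\big\|\eta\psi_j'(\theta_j)-\psi_j(j\eta)+\psi_j((j-1)\eta)\big\|_{L^2}\le b\eta^2 .$$

The conditional mean $\mathbb E[\psi_j(\theta)\mid x]$ does not depend on $j$. It equals $\gamma(h)=\gamma(f)$ at $\theta=0$ and $h(x)$ at $\theta=\pi/2$. Telescoping gives
$$\mathbb E[S\mid x]=f(x)-\gamma(f)+e(x),\qquad \|e\|_{L^2}\le\kappa b .$$
Each term of $S$ is centered, so $\mathbb ES=\mathbb Ee=0$.

Next, $x=p\sin\theta+q\cos\theta$ gives $\mathbb E[\langle g,x\rangle\psi_j'(\theta)]=\cos\theta\,\langle g,\gamma(\nabla h)\rangle$. Also $\eta\sum_j\cos\theta_j=1$ and $\mathbb E[\langle g,x\rangle h(x)]=\langle g,\gamma(\nabla h)\rangle$. Hence $e$ is orthogonal to $\langle g,x\rangle$, and
$$|\mathbb E[ef]|=|\mathbb E[e\,(h-\gamma(h))]|\le\kappa b^2 .$$
This proves the bound on $\mathbb E[f(x)S]$.

Given $x$, the $\psi_j'(\theta_j)$ are independent. Therefore $\mathbb E\operatorname{Var}(S\mid x)\le N\eta^2b^2=\kappa b^2$, and
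$$\mathbb ES^2\le s_d^2+2\kappa b^2+\kappa^2b^2+\kappa b^2.$$
Finally, $\kappa<3$. ∎

**Lemma A.7 (Effect of the moves).** *For fixed $m$ and $\lambda$, as $d\to\infty$,*
$$f(x')=f(x)+\lambda\,\mathbb E[f(x)S]+o_P(1),\qquad J=\lambda S+\tfrac{\lambda^2}2\,\mathbb ES^2+o_P(1).$$

*Proof. Step 1: slowly varying fields.* Call a sequence of $C^1$ vector fields $V$ on $\mathbb R^{md}$ *slow* if $\|V(0)\|=O(1)$ and its Lipschitz constant is $O(d^{-1/2})$. A slow field has $\mathbb E\|V\|^2=O(1)$. For two slow fields, Poincaré gives
$$\operatorname{Var}\langle V,V'\rangle=O(1/d).\tag{13}$$

Write the moves as $\zeta_{j+1}=\zeta_j+V_j(\zeta_j)$ for $j=0,\dots,N$, with $\zeta_0=\zeta$ and move $0$ the translation. Each $V_j$ is slow and divergence-free. Put $S_j(\zeta)=\langle V_j(\zeta),\zeta\rangle$. Then $S_0=\lambda\langle g,x\rangle$, and $S_j=\lambda\eta\psi_j'(\theta_j)$ for $j\ge1$. In particular,
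$$\sum_{j=0}^NS_j=\lambda S,\qquad \mathbb ES_j^2=\mathbb E\|V_j\|^2.$$
By induction and the Lipschitz bounds,
$$\zeta_j-\zeta=\sum_{i<j}V_i(\zeta)+o_P(1)=O_P(1).$$

*Step 2: functions with slow gradient.* Suppose $\nabla u$ is slow. Taylor's theorem and (13) give
$$u(\zeta_j)-u(\zeta)=\sum_{i<j}\mathbb E\langle\nabla u,V_i\rangle+o_P(1)=\sum_{i<j}\mathbb E[uS_i]+o_P(1).\tag{14}$$
The second equality is Gaussian integration by parts, using $\operatorname{div}V_i=0$. Taking $u(\zeta)=f(x)$ and $j=N+1$ proves the first claim.

*Step 3: extension to $S_j$.* Let $J_j=\frac12(\|\zeta_j\|^2-\|\zeta\|^2)$. We show that (14) holds for $u=S_j$ whenever $J_j=O_P(1)$. This is trivial for $j=0$. For $j\ge1$ and fixed $\tau>0$, the function
$$u_\tau=\lambda\eta\,\frac{\psi_j(\theta_j+\tau)-\psi_j(\theta_j)}\tau$$
has slow gradient. Lemma A.6 gives $\|u_\tau-S_j\|_{L^2}\le\lambda\eta b\tau$. Inequality (6) also holds for the first $j$ moves, so for all $\varepsilon,t>0$,
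$$\Pr\big(|u_\tau(\zeta_j)-S_j(\zeta_j)|>\varepsilon\big)\le\Pr(J_j>t)+e^t(\lambda\eta b\tau/\varepsilon)^2 .$$
Apply (14) to $u_\tau$. Letting $d\to\infty$, then $\tau\to0$, then $t\to\infty$ proves the extension.

*Step 4: the energy.* We have $J_0=0$. If $J_j=O_P(1)$, then Step 3 and (13) give
$$J_{j+1}-J_j=S_j(\zeta_j)+\tfrac12\|V_j(\zeta_j)\|^2=S_j+\sum_{i<j}\mathbb E[S_iS_j]+\tfrac12\mathbb ES_j^2+o_P(1).$$
In particular $J_{j+1}=O_P(1)$, so the identity holds for every $j$. Summing over $j$ proves the second claim. ∎

#### A.4.3 Proof of the theorem

*Part (a).* Put
$$\bar v=s^2+6\kappa b^2,\qquad \rho=\sqrt{2\log(K-1)},\qquad \lambda=(\rho-\sqrt\rho)/\sqrt{\bar v},$$
and take $K$ large enough that $\rho>4$. Then $\log(K-1)-\lambda^2\bar v/2\ge\rho^{3/2}/2$. By Lemmas A.6 and A.7 and Chebyshev's inequality, the rejection probability has limit superior at most $4/\rho$ as $d\to\infty$.

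A fresh draw has zero gain, so
$$G(f)=\mathbb E\big[(f(x')-\gamma(f))\,\mathbf 1\{J\le\log(K-1)\}\big].$$
By (6), the variable inside has second moment at most $(K-1)s_d^2$. On the acceptance event, the $o_P(1)$ error for $f(x')$ in Lemma A.7 is therefore bounded in $L^2$, and so tends to zero in mean. The hypothesis implies $s^2>8\kappa b^2$, since $8\kappa=2\pi^2/(m-1)<20/(m-1)$. Using $\mathbb E|f(x)-\gamma(f)|\le s_d$, we obtain
$$\liminf_{d\to\infty}G(f_d)\ge\lambda(s^2-\kappa b^2)(1-4/\rho)-s .$$
Divide by $\sqrt{2\log K}$ and let $K\to\infty$. The right side tends to
$$\frac{s^2-\kappa b^2}{\sqrt{s^2+6\kappa b^2}}\ \ge\ \sqrt{s^2-8\kappa b^2}\ \ge\ \sqrt{s^2-\frac{20b^2}{m-1}}.$$

*Part (b).* Take $\beta=b/3$ and $\alpha^2=s^2-\beta^2$. Every sequence from $\mathcal Q_d(\alpha,\beta)$ is then $(s,b)$-smooth. If $r\ge1/m$, then $s^2-v_m=\beta^2/m$. If $r<1/m$, then
$$s^2-v_m=\beta^2\,\frac{1+2r-mr^2}{m+1}\ge\frac{\beta^2}{m+1}.$$
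Choose $f_d\in\mathcal Q_d$ with gain within $1/d$ of the infimum, and apply Theorem 4.1(b). ∎
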